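\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]

\title{The Exact Constant of Privacy Amplification by Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffling the reports of $n$ users, each of whom runs an $\eps_0$-locally private randomizer, strengthens their privacy guarantee. Balle, Bell, Gasc\'on and Nissim (CRYPTO 2019) bounded this effect using the privacy blanket, and Feldman, McMillan and Talwar (FOCS 2021) found its order of magnitude. The latter authors then announced a sharper ``stronger clone'' bound (SODA 2023), which they restated as a conjecture after an error was found in its proof.

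We prove three results, all of which allow adaptively chosen randomizers and arbitrary neighboring datasets. First, the stronger clone bound is true. Second, for every $n$ it is optimal up to a factor $1-e^{\eps-\eps_0}$ in $\delta$ and in $e^\eps-1$. Third, for each fixed $\eps_0$ its leading constant can still be improved, and we find the best one. The worst-case privacy profile is asymptotically Gaussian with variance
\[
\frac{(e^{\eps_0}-1)^2}{n}\,\max\left\{\frac{1}{e^{\eps_0}},\frac{2}{e^{\eps_0}+2}\right\}.
\]
It is attained by binary randomized response when $\eps_0\le\log 2$, and by ternary randomized response when $\eps_0\ge\log 2$.
\end{abstract}

\section{Introduction}

A locally private protocol asks its users to trust nobody, and pays for this with a large amount of noise. In the shuffle model \cite{Bittau,Cheu} the reports are anonymized before they reach the analyzer, so the noise added by one user also protects the others. An amplification theorem measures this gain: it converts the local parameter $\eps_0$ and the number of users $n$ into a central $(\eps,\delta)$ guarantee. Such theorems are used to calibrate randomizers, so any slack in their constants is paid for with extra noise or extra users.

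Erlingsson et al.\ \cite{EFMRTT} proved the first general theorem of this kind, with $\eps=O(\eps_0\sqrt{\log(1/\delta)/n})$ for bounded $\eps_0$. Balle et al.\ \cite{BBGN} introduced the privacy blanket and obtained $\eps=O(\min\{\eps_0,1\}e^{\eps_0}\sqrt{\log(1/\delta)/n})$. Feldman, McMillan and Talwar \cite{FMT21} reduced the factor $e^{\eps_0}$ to the optimal $e^{\eps_0/2}$. They compare every protocol with one explicit pair of distributions, in which each user is a ``clone'' of the targeted user with probability $e^{-\eps_0}$.

A second paper by the same authors \cite{FMT23} raised the clone probability to $2/(e^{\eps_0}+1)$. Its errata restricts that result to a special class of randomizers and leaves the general statement as a conjecture. Su, Cheng and Wang \cite{SCW} describe the gap and the later work affected by it. As far as we know, the bound of \cite{FMT21} has remained the best one proved for all adaptive $\eps_0$-LDP protocols.

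Recent progress has concerned individual randomizers or special datasets, without adaptivity. Su et al.\ \cite{SCW} show that for a given randomizer no clone-type decomposition improves on the blanket, and they compute the blanket bound numerically. Takagi and Liew \cite{TL} find its asymptotics and show that it is tight for $k$-ary randomized response with $k\ge3$. Shvets derives Gaussian privacy profiles for a fixed randomizer with binary inputs \cite{Sh1}, and studies the extremality of binary randomized response when one of the two datasets is constant \cite{Sh2,Sh3}. This paper takes the worst case over randomizers, datasets and adaptive strategies together.

\subsection{Overview of Our Results}

Let $\delta_n^*(\eps)$ be the least $\delta$ for which every adaptive shuffled protocol with $n$ users and $\eps_0$-LDP randomizers is $(\eps,\delta)$-DP. Let $\Delta_n(\eps)$ be the bound conjectured in \cite{FMT23}. Both are defined formally in Section~\ref{sec:prelim}.

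\subsubsection{The stronger clone bound.}

Theorem~\ref{thm:clone} shows that $\delta_n^*\le\Delta_n$ for all parameters, and that every protocol is a post-processing of the conjectured pair. This is the statement of \cite[Theorem 3.1]{FMT23} with no restriction on the randomizers. It gives $(\eps,\delta)$-DP with
\[
\tanh\frac{\eps}{2}=\tanh\frac{\eps_0}{2}\cdot\sqrt{\frac{K}{n-K/2}},\qquad K=(e^{\eps_0}+1)\log\frac1\delta,
\]
whenever $\delta\le1/e$ and $n\ge5K/2$.

The error in \cite{FMT23} lies in the construction of the post-processing map, and we avoid constructing one. We extend the blanket bound of \cite{BBGN} to adaptive protocols and then compare its summands, in the convex order, with those of the conjectured pair. The comparison is made separately for each $\eps$, and Blackwell's theorem supplies the map.

\subsubsection{A lower bound for every number of users.}

Let $\kappa=1-e^{\eps-\eps_0}$ and $e^{\eps'}-1=(e^\eps-1)/\kappa$. Theorem~\ref{thm:lower} gives the first inequality in
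\[
\kappa\,\Delta_n(\eps')\le\delta_n^*(\eps)\le\Delta_n(\eps).
\]
For example, when $\eps_0=6$ and $\eps\le1$ we have $\kappa>0.99$, whatever the value of $n$. For $\eps$ close to $\eps_0$ we show that the upper bound is an equality.

\subsubsection{The optimal constant.}

For fixed $\eps_0$ the factor $\kappa$ stays away from $1$, and the conjectured bound turns out not to be optimal. Put
\begin{equation}\label{eq:chi}
\chi=(e^{\eps_0}-1)^2\max\left\{\frac{1}{e^{\eps_0}},\frac{2}{e^{\eps_0}+2}\right\},\qquad \sigma=\sqrt{\chi/n}.
\end{equation}
Theorem~\ref{thm:sharp} determines the asymptotics of $\delta_n^*$. In particular, if $\delta=o(\sigma)$ and $e^{\eps_0}\log(\sigma/\delta)=o(n)$, then the best possible amplification theorem has
\[
\eps=(1+o(1))\,\sigma\sqrt{2\log(\sigma/\delta)}.
\]
For fixed $\eps_0$ and $\alpha$, the best R\'enyi bound of order $\alpha$ is $(1+o(1))\alpha\chi/(2n)$.

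The blanket bound cannot give this constant, since it equals $\Delta_n$ already for binary randomized response. Our proof refines the swapping argument of \cite{EFMRTT}. It uses the first $o(n)$ rounds to hide the user displaced by a swap, after which all the randomness of the remaining users protects the target.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\lambda=e^{\eps_0}>1$, $t=e^\eps$ and $[u]_+=\max\{u,0\}$. We write the proofs for countable message spaces. Two neighboring datasets involve only finitely many inputs, so the proofs apply to standard Borel spaces once probabilities are read as densities.

\subsection{Differential Privacy and Hockey-Stick Divergences}

For $t>0$, let
\[
\D_t(P\|P')=\sum_y[P(y)-tP'(y)]_+=\sup_E\,\bigl(P(E)-tP'(E)\bigr).
\]
This divergence is jointly convex and does not increase under post-processing. A mechanism is $(\eps,\delta)$-DP when $\D_{e^\eps}(P\|P')\le\delta$ for its output distributions $P,P'$ on any two datasets that differ in one entry. A randomizer with output distributions $\mu_x$ is $\eps_0$-LDP when $\mu_x\le\lambda\mu_{x'}$ for all $x,x'$. For example, $k$-ary randomized response on $\{0,\dots,k-1\}$ returns its input with probability $\lambda/(\lambda+k-1)$ and each other value with probability $1/(\lambda+k-1)$.

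We use Blackwell's theorem for pairs of distributions \cite{Blackwell}: if $\D_t(P\|P')\le\D_t(Q\|Q')$ for every $t>0$, then a single randomized map sends $Q$ to $P$ and $Q'$ to $P'$.

\subsection{The Adaptive Shuffle Model}

We work in the model of \cite{EFMRTT,FMT21}. On input $(x_1,\dots,x_n)$, a \emph{protocol} draws a secret uniform permutation $\pi$. In round $i$ it publishes $y_i\sim\mu_{i,x_{\pi(i)}}$. The randomizer $(\mu_{i,x})_x$ may depend on $y_1,\dots,y_{i-1}$ and is $\eps_0$-LDP for every such history. We suppress the history from the notation. Using the same randomizer in every round gives the shuffled mechanisms of \cite{BBGN}.

Neighboring datasets will be $(x_1,\dots,x_{n-1},x)$ and $(x_1,\dots,x_{n-1},x')$. We call user $n$ the \emph{target}, and write $P$ and $P'$ for the two distributions of $(y_1,\dots,y_n)$. Conditioning on $\pi$ shows that $P\le\lambda P'$. We define
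\[
\delta_n^*(\eps)=\sup\,\D_{e^\eps}(P\|P'),
\]
where the supremum is over all protocols and all neighboring datasets.

\subsection{The Clone Pair}

Draw $n-1$ independent symbols from $\{0,1,2\}$ with probabilities $(1,1,\lambda-1)/(\lambda+1)$. Draw one more with probabilities $(\lambda,1,0)/(\lambda+1)$, and let $C_0$ be the distribution of the numbers $(k_0,k_1)$ of zeros and ones. Define $C_1$ in the same way, with $(1,\lambda,0)/(\lambda+1)$ for the last symbol. This is the pair of \cite[Theorem 3.1]{FMT23}. We set $\Delta_n(\eps)=\D_t(C_0\|C_1)$, which equals $\D_t(C_1\|C_0)$ by symmetry.

Let $M$ be the distribution of the counts when all $n$ symbols are drawn like the first $n-1$. The multinomial formula gives $C_0=M\cdot(\lambda k_0+k_1)/n$ and $C_1=M\cdot(k_0+\lambda k_1)/n$. Hence
\begin{equation}\label{eq:Delta}
\Delta_n(\eps)=\frac1n\,\E\Bigl[\sum_{i=1}^nL_i^\star\Bigr]_+,
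\qquad
L^\star=\begin{cases}\lambda-t&\text{with probability }1/(\lambda+1),\\ 1-\lambda t&\text{with probability }1/(\lambda+1),\\ 0&\text{otherwise,}\end{cases}
\end{equation}
where the $L_i^\star$ are independent copies of $L^\star$.

\section{Amplification for Every Number of Users}\label{sec:finite}

\subsection{Upper Bound}

Fix $1\le t<\lambda$. We call a random variable $L$ \emph{$(\lambda,t)$-admissible} if
\[
1-\lambda t\le L\le\lambda-t,\qquad \E L=1-t,\qquad \E[L]_+\le\frac{\lambda-t}{\lambda+1}.
\]
A sequence adapted to a filtration is admissible if each term is admissible conditionally on the past. The variable $L^\star$ is admissible. We will show that every protocol is controlled by an admissible sequence, and that copies of $L^\star$ form the worst such sequence.

We start with two facts about a single randomizer. The second is a case of the extremality of randomized response due to Kairouz, Oh and Viswanath \cite{KOV}.

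\begin{lemma}\label{lem:single}
Let $\mu,\mu'$ be distributions with $\mu\le\lambda\mu'$ and $\mu'\le\lambda\mu$.
\begin{enumerate}
\item If $w>0$ and $\max\{\mu(y),\mu'(y)\}\le\lambda w$, then $1-\lambda t\le(\mu(y)-t\mu'(y))/w\le\lambda-t$.
\item $\D_t(\mu\|\mu')\le(\lambda-t)/(\lambda+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At the point $y$ we have $\mu-t\mu'\le(1-t/\lambda)\mu\le(\lambda-t)w$ and $t\mu'-\mu\le(t-1/\lambda)\mu'\le(\lambda t-1)w$. This is the first claim.

For an event $E$ we have $\mu(E)-\lambda\mu'(E)\le0$. Applying $\mu'\le\lambda\mu$ to its complement gives $\lambda\mu(E)-\mu'(E)\le\lambda-1$. Adding these two inequalities with weights $(\lambda t-1)/(\lambda^2-1)$ and $(\lambda-t)/(\lambda^2-1)$ gives the second claim.
\end{proof}

The next lemma is an adaptive version of \cite[Lemma 5.3]{BBGN}. As in \cite{SCW}, a round outside the blanket contributes zero to the sum. As in \cite{FMT21}, the users outside the blanket are simulated by sampling without replacement. The new point is that the mass of the blanket may depend on the history.

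\begin{lemma}\label{lem:blanket}
For every protocol and pair of neighboring datasets there is a $(\lambda,t)$-admissible sequence $L_1,\dots,L_n$ such that
\[
\D_t(P\|P')\le\frac1n\,\E\Bigl[\sum_{i=1}^nL_i\Bigr]_+.
\]
\end{lemma}
\begin{proof}
Let $\omega_i(y)=\max\{\mu_{i,x}(y),\mu_{i,x'}(y)\}/\lambda$. By local privacy, $\omega_i\le\mu_{i,z}$ for every input $z$.

We attach a label to each message. If round $i$ belongs to a user $j<n$, it outputs $(y,0)$ with probability $\omega_i(y)$ and $(y,j)$ with probability $\mu_{i,x_j}(y)-\omega_i(y)$. The target sends its usual message with label $0$. The randomizers ignore the labels. Let $\tilde P,\tilde P'$ be the distributions of the labelled transcript. Erasing the labels recovers $P,P'$, so it suffices to bound $\D_t(\tilde P\|\tilde P')$.

Consider a transcript $((y_i,j_i))_{i\le n}$ whose nonzero labels are distinct. Let $B=\{i:j_i=0\}$ and $k=|B|\ge1$, and put
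\[
W=\prod_{i\in B}\omega_i(y_i)\prod_{i\notin B}\bigl(\mu_{i,x_{j_i}}(y_i)-\omega_i(y_i)\bigr).
\]
If $W=0$ the transcript has probability zero under both distributions, so assume $W>0$. A permutation consistent with the labels places the target in some round $i\in B$, and fills the rest of $B$ in one of $(k-1)!$ ways. The probability of the transcript under $\tilde P$ is therefore
\begin{equation}\label{eq:labelled}
\frac{(k-1)!}{n!}\,W\sum_{i\in B}\frac{\mu_{i,x}(y_i)}{\omega_i(y_i)}.
\end{equation}
The same formula holds for $\tilde P'$ with $x'$ in place of $x$.

Now define a reference process $Q$ that has no target. In round $i$, let $A\subseteq\{1,\dots,n-1\}$ be the set of labels not yet used. Output $(y,0)$ with probability $\omega_i(y)$, and for each $j\in A$ output $(y,j)$ with probability $(\mu_{i,x_j}(y)-\omega_i(y))/|A|$. These probabilities sum to one when $A\neq\emptyset$. The set $A$ can be empty only in round $n$, and in that case we give the remaining mass to a symbol $\bot$.

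Under $Q$, the transcript above has probability
\[
\frac{W}{(n-1)(n-2)\cdots k}=\frac{(k-1)!}{(n-1)!}\,W.
\]
Let $L_i=(\mu_{i,x}(y_i)-t\mu_{i,x'}(y_i))/\omega_i(y_i)$ if round $i$ has label $0$, and $L_i=0$ otherwise. Comparing with \eqref{eq:labelled} gives
\[
\tilde P-t\tilde P'=Q\cdot\frac1n\sum_{i=1}^nL_i.
\]
A transcript ending in $\bot$ has no label $0$, so both sides vanish on it. Thus $\D_t(\tilde P\|\tilde P')=\frac1n\E_Q[\sum_iL_i]_+$.

Under $Q$ and given the past, $L_i$ has mean $\sum_y(\mu_{i,x}(y)-t\mu_{i,x'}(y))=1-t$, and $[L_i]_+$ has mean $\D_t(\mu_{i,x}\|\mu_{i,x'})$. Admissibility now follows from Lemma~\ref{lem:single}.
\end{proof}

Balle et al.\ bound such an expectation with a concentration inequality. The constraint on $\E[L]_+$ lets us find its maximum exactly.

\begin{lemma}\label{lem:convex}
Every $(\lambda,t)$-admissible sequence satisfies $\E[\sum_{i=1}^nL_i]_+\le\E[\sum_{i=1}^nL_i^\star]_+$.
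\end{lemma}
\begin{proof}
We first show that $\E f(L)\le\E f(L^\star)$ for every admissible $L$ and convex $f:\mathbb R\to\mathbb R$. Since $\E L=\E L^\star$, we may subtract a supporting line at $0$ and assume $f\ge f(0)=0$. Convexity on each side of $0$ gives
\[
f(L)\le\frac{[L]_+}{\lambda-t}\,f(\lambda-t)+\frac{[-L]_+}{\lambda t-1}\,f(1-\lambda t).
\]
We have $\E[L]_+\le(\lambda-t)/(\lambda+1)$, and hence $\E[-L]_+=\E[L]_++t-1\le(\lambda t-1)/(\lambda+1)$. Therefore
\[
\E f(L)\le\frac{f(\lambda-t)+f(1-\lambda t)}{\lambda+1}=\E f(L^\star).
\]

Take the $L_i^\star$ independent of the given sequence and its filtration, and replace $L_i$ by $L_i^\star$ for $i=n,n-1,\dots,1$. At step $i$, condition on the past before round $i$ and on $L^\star_{i+1},\dots,L^\star_n$. The function $u\mapsto[\sum_{j<i}L_j+u+\sum_{j>i}L_j^\star]_+$ is convex, so the replacement does not decrease the expectation.
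\end{proof}

The conjecture of \cite{FMT23} follows from these two lemmas.

\begin{theorem}\label{thm:clone}
For all $n\ge1$, $\eps_0>0$ and $\eps\ge0$ we have $\delta_n^*(\eps)\le\Delta_n(\eps)$. Moreover, for every protocol and pair of neighboring datasets, a single randomized map sends $C_0$ to $P$ and $C_1$ to $P'$.
\end{theorem}
\begin{proof}
For $1\le t<\lambda$, Lemmas~\ref{lem:blanket} and~\ref{lem:convex} and \eqref{eq:Delta} give $\D_t(P\|P')\le\D_t(C_0\|C_1)$. For $t\ge\lambda$ the left side is zero. The same holds with both pairs reversed, so the identity $\D_t(P\|P')=1-t+t\,\D_{1/t}(P'\|P)$ extends the inequality to $t<1$. Blackwell's theorem now gives the map.
\end{proof}

The map transfers to $(P,P')$ any bound on the clone pair that is preserved by post-processing, including R\'enyi bounds. Formula \eqref{eq:Delta} also leads to a short closed form.

\begin{corollary}\label{cor:closed}
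Let $0<\eps\le\eps_0$ and $\tau=\tanh(\eps/2)/\tanh(\eps_0/2)$. Then
\begin{equation}\label{eq:closed}
\delta_n^*(\eps)\le\frac{(\lambda+1)(t-1)}{2en\tau^2}\exp\left(-\frac{2n\tau^2}{(\lambda+1)(2+\tau^2)}\right).
\end{equation}
In particular, let $\delta\le1/e$, $K=(\lambda+1)\log(1/\delta)$ and $n\ge5K/2$. Then every protocol is $(\eps,\delta)$-DP for the $\eps$ defined by $\tau^2=K/(n-K/2)$.
\end{corollary}
\begin{proof}
With $h=(\lambda-1)(t+1)/2$ we have $\lambda-t=h(1-\tau)$ and $1-\lambda t=-h(1+\tau)$. For $\theta=\tau/h$,
\[
\E e^{\theta L^\star}=1-\frac{2(1-e^{-\tau^2}\cosh\tau)}{\lambda+1}\le\exp\left(-\frac{2\tau^2}{(\lambda+1)(2+\tau^2)}\right),
\]
where we used $\cosh\tau\le e^{\tau^2/2}$ and $1-e^{-u}\ge u/(1+u)$. Substituting $[u]_+\le e^{\theta u}/(e\theta)$ into \eqref{eq:Delta} gives \eqref{eq:closed}, because $h\tau=(\lambda+1)(t-1)/2$.

For the stated choice of $\tau$ the exponential equals $\delta$. Also $\tau^2\le1/2$, so $t\le(1+\tau)/(1-\tau)<6$. Since $n\tau^2\ge K\ge\lambda+1$, the factor in front is at most $5/(2e)<1$.
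\end{proof}

We remark that \cite[Lemma 3.5]{FMT23}, the randomizer-dependent step of the original argument, is false as stated. Consider $4$-ary randomized response on the datasets $(2,0)$ and $(2,1)$. That lemma asserts that the output is a post-processing of the counts of zeros and ones. The outputs $\{0,2\}$ and $\{0,3\}$ have the same counts, but their likelihood ratios are $(\lambda^2+1)/(\lambda+1)$ and $(\lambda+1)/2$. These differ, so passing to the counts strictly decreases the Kullback--Leibler divergence.

\subsection{Lower Bound}

The clone pair does not itself come from an LDP randomizer, since its target never sends the symbol $2$. However, ternary randomized response is a mixture that puts weight $1-1/\lambda$ on a clone pair. This gives a lower bound with no asymptotic error term.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $0\le\eps<\eps_0$.
\begin{enumerate}
\item If $\kappa=1-e^{\eps-\eps_0}$ and $e^{\eps'}-1=(e^\eps-1)/\kappa$, then $\delta_n^*(\eps)\ge\kappa\,\Delta_n(\eps')$.
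\item If $t\ge\frac{(n-1)\lambda+1}{\lambda+n-1}$, then $\delta_n^*(\eps)=\Delta_n(\eps)=\frac{\lambda-t}{\lambda+1}\bigl(\frac{\lambda}{\lambda+1}\bigr)^{n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t'=e^{\eps'}$, so that $\kappa t'=t(1-1/\lambda)$. We may assume $t'<\lambda$, since otherwise $\Delta_n(\eps')=0$. For $b\in\{0,1,2\}$, let $T_b$ be the distribution of the counts $(k_0,k_1)$ for ternary randomized response on the dataset $(2,\dots,2,b)$. Let $(\hat C_0,\hat C_1)$ be the clone pair with $\lambda+1$ in place of $\lambda$. In all these distributions the first $n-1$ symbols have probabilities $(1,1,\lambda)/(\lambda+2)$. The identity
\[
(\lambda,1,1)=\Bigl(1-\frac1\lambda\Bigr)(\lambda+1,1,0)+\frac1\lambda(1,1,\lambda)
\]
and its mirror image show that $T_b=(1-1/\lambda)\hat C_b+T_2/\lambda$ for $b=0,1$.

The divergence $\D_{t'}(\hat C_0\|\hat C_1)$ is attained by the event
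\[
E=\{(\lambda+1-t')k_0>((\lambda+1)t'-1)k_1\},
\]
which is preserved when $k_0$ increases. A sample from $T_2$ becomes a sample from $\hat C_0$ if we change the last symbol to $0$ whenever it equals $2$. Hence $T_2(E)\le\hat C_0(E)$, and
\begin{align*}
T_0(E)-tT_1(E)&=\Bigl(1-\frac1\lambda\Bigr)\bigl(\hat C_0(E)-t\hat C_1(E)\bigr)-\frac{t-1}{\lambda}T_2(E)\\
&\ge\kappa\hat C_0(E)-\kappa t'\hat C_1(E)=\kappa\,\D_{t'}(\hat C_0\|\hat C_1).
\end{align*}
Every $(\lambda,t')$-admissible variable is also $(\lambda+1,t')$-admissible. By Lemma~\ref{lem:convex} and \eqref{eq:Delta}, the last divergence is therefore at least $\Delta_n(\eps')$. This proves the first claim.

The hypothesis of the second claim says that $(n-1)(\lambda-t)\le\lambda t-1$. The sum in \eqref{eq:Delta} can then be positive only if it has no negative term, which gives the stated value of $\Delta_n(\eps)$. Binary randomized response attains this value on the datasets $(0,\dots,0,0)$ and $(0,\dots,0,1)$, with the event that all messages are $0$.
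\end{proof}

\section{Amplification Beyond the Blanket}\label{sec:sharp}

For binary randomized response, the variables in Lemma~\ref{lem:blanket} are exactly copies of $L^\star$. Any improvement must therefore avoid the labels, which discard the randomness of the users outside the blanket.

We proceed in two steps. We first study a fixed randomizer when all users other than the target hold the same input, where no labels are needed. We then show that an arbitrary protocol on an arbitrary dataset is controlled by a martingale with almost the same variance. Appendix~\ref{sec:proofs} contains the proofs for this section.

\subsection{The Worst-Case Variance}\label{sec:variance}

Fix an $\eps_0$-LDP randomizer and three inputs $x,x',z$, not necessarily distinct. For $Y\sim\mu_z$ let
\[
U=\frac{\mu_x(Y)}{\mu_z(Y)},\qquad V=\frac{\mu_{x'}(Y)}{\mu_z(Y)},\qquad G=U-tV+(t-1).
\]
Suppose that this randomizer is used in every round and that $x_1=\dots=x_{n-1}=z$. Averaging over the position of the target shows that $P$ and $P'$ have densities $\frac1n\sum_iU_i$ and $\frac1n\sum_iV_i$ with respect to $\mu_z^{\otimes n}$. This gives the known identity (see \cite{Girgis,SCW})
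\begin{equation}\label{eq:homog}
\D_t(P\|P')=\frac1n\,\E\Bigl[\sum_{i=1}^nG_i-n(t-1)\Bigr]_+,
\end{equation}
where the $G_i$ are independent copies of $G$. For $t$ near $1$ and large $n$, the right side is governed by $\E(U-V)^2$. The next lemma shows that the maximum of this quantity is the constant $\chi$ of \eqref{eq:chi}. Under the restriction $z=x'$ the maximum is $(\lambda-1)^2/\lambda$ \cite[Theorem 4.2]{Sh2}, so a third input helps exactly when $\lambda>2$.

\begin{lemma}\label{lem:variance}
We have $\E(U-V)^2\le\chi$. If $\lambda\le2$, equality holds for binary randomized response with $(x,x',z)=(0,1,1)$. If $\lambda\ge2$, it holds for ternary randomized response with $(x,x',z)=(0,1,2)$. Moreover, for $1\le t<\lambda$,
\[
\E G=0,\qquad|G|\le t(\lambda-1),\qquad\bigl|\,\|G\|_2-\|U-V\|_2\bigr|\le(t-1)\sqrt\chi.
\]
In particular, $\E G^2\le t^2\chi$.
\end{lemma}

\subsection{Hiding the Displaced User}\label{sec:prefix}

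To imitate \eqref{eq:homog} on a general dataset, we would like to assign the other users to rounds publicly and then put the target in a secret random round. The user who loses that round must go somewhere, and that user's message leaks the position of the target.

Erlingsson et al.\ \cite{EFMRTT} swap the displaced user into the first round. Local privacy then limits the leak to a factor of $\lambda$, which is too much for our purpose. We instead shuffle the displaced user into a prefix of $m$ rounds. The prefix is itself a shuffled protocol, so Section~\ref{sec:finite} reduces the leak to a factor close to $1$. Because the prefix comes first, this factor is fixed before the remaining messages are drawn.

Let $H(N,b,v,c)$ be the supremum of $\E[\sum_{j=1}^NX_j-c]_+$ over all martingale difference sequences with $|X_j|\le b$ and conditional variances at most $v$.

\begin{lemma}\label{lem:prefix}
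Let $0\le\eps<\eps_0$, $1\le m<n$ and $\eta>0$. Put $N=n-m$, $r=e^{2\eta}$ and $c=N(t-1)/r-m(1-1/r)$. Then
\[
\delta_n^*(\eps)\le\frac1n\,H\bigl(N,\ rt(\lambda-1),\ r^2t^2\chi,\ c\bigr)+\frac{2\lambda n}{1-e^{-\eta}}\,\delta_m^*(\eta).
\]
\end{lemma}

\subsection{Optimal Amplification Bounds}\label{sec:optimal}

It remains to estimate $H$. Let $\psi(s)=\E[Z-s]_+$ for a standard normal $Z$. This is a continuous decreasing bijection from $\mathbb R$ to $(0,\infty)$, with $\psi(0)=1/\sqrt{2\pi}$ and $\log\psi(s)\sim-s^2/2$ as $s\to\infty$. Recall that $\sigma=\sqrt{\chi/n}$. From now on $n\to\infty$, and all other parameters may depend on $n$ unless we say that they are fixed.

\begin{lemma}\label{lem:gauss}
Let $s\ge0$ satisfy $(1+s)^2\lambda=o(n)$. Suppose that $N\sim n$, $b=O(\lambda-1)$, $v\sim\chi$ and $c=\sqrt{n\chi}\,(s+o(1+s))$. Then
\[
\frac1nH(N,b,v,c)\le\sigma\,\psi\bigl(s+o(1+s)\bigr).
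\]
If the $X_j$ are i.i.d.\ and centered, with $|X_j|\le b$ and variance $v$, then $\frac1n\E[\sum_{j=1}^NX_j-c]_+=\sigma\,\psi(s+o(1+s))$.
\end{lemma}

Combining the three lemmas with the bounds of Section~\ref{sec:finite} gives our main result.

\begin{theorem}\label{thm:sharp}
Let $\eps_0>0$ and $s\ge0$ satisfy $(1+s)^2e^{\eps_0}=o(n)$. Then
\[
\delta_n^*(s\sigma)=\sigma\,\psi\bigl(s+o(1+s)\bigr).
\]
The same estimate holds for $\D_{e^{s\sigma}}(P\|P')$ and $\D_{e^{s\sigma}}(P'\|P)$ in the following non-adaptive cases:
\begin{enumerate}
\item for $\eps_0\le\log2$, binary randomized response on $(1,\dots,1,0)$ and $(1,\dots,1,1)$;
\item for $\eps_0\ge\log2$, ternary randomized response on $(2,\dots,2,0)$ and $(2,\dots,2,1)$.
\end{enumerate}
\end{theorem}

Thus, to leading order, an adversary gains nothing from adaptivity or from giving the other users different inputs. The constant is also optimal in the non-adaptive setting of \cite{BBGN}. Gaussian estimates for a fixed randomizer appear in \cite{TL,Sh1}. What is new here is the matching upper bound over all protocols and datasets.

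\begin{corollary}\label{cor:eps}
Suppose that $0<\delta\le\sigma/3$ and $e^{\eps_0}\log(\sigma/\delta)=o(n)$. The least $\eps$ for which every protocol is $(\eps,\delta)$-DP equals $(1+o(1))\,\sigma\,\psi^{-1}(\delta/\sigma)$. If also $\delta=o(\sigma)$, it equals $(1+o(1))\,\sigma\sqrt{2\log(\sigma/\delta)}$.
\end{corollary}

\begin{corollary}\label{cor:renyi}
Fix $\eps_0>0$ and $\alpha>1$. The supremum, over all protocols and neighboring datasets, of the R\'enyi divergence $\frac1{\alpha-1}\log\E_{P'}(P/P')^\alpha$ is $(1+o(1))\,\alpha\chi/(2n)$.
\end{corollary}

\section{Comparison of the Bounds}

For small $\eps$ and large $n\eps^2$, each bound discussed above has a leading exponential factor of the form $\exp(-n\eps^2/(2v))$. The number of users needed for a given guarantee is thus proportional to $v$, to leading order. The first row below is read from the exponent of the closed-form theorem in \cite{BBGN}. For a pair with clone probability $q$, the variance computation of Section~\ref{sec:variance} gives $v=4(\lambda-1)^2/(q(\lambda+1)^2)$.

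\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Bound & $v$ & $\lambda=2$ & $\lambda\to\infty$\\
\hline
Balle et al.\ \cite{BBGN} & $2(\lambda-1/\lambda)^2/(1-e^{-2})$ & $\approx5.2$ & $\approx2.3\lambda^2$\\
Feldman et al.\ \cite{FMT21} & $4\lambda(\lambda-1)^2/(\lambda+1)^2$ & $8/9$ & $4\lambda$\\
Theorem~\ref{thm:clone} (conjectured in \cite{FMT23}) & $2(\lambda-1)^2/(\lambda+1)$ & $2/3$ & $2\lambda$\\
Theorem~\ref{thm:sharp} (optimal) & $\chi$ & $1/2$ & $2\lambda$\\
\hline
\end{tabular}
\end{center}

For large $\eps_0$, Theorem~\ref{thm:clone} halves the number of users required by \cite{FMT21}. The ratio of the last two rows is $\min\{2\lambda,\lambda+2\}/(\lambda+1)$. It exceeds $1$ for every $\eps_0>0$ and is largest at $\eps_0=\log2$.

\section{Conclusion}

We have proved the stronger clone conjecture, shown that it is nearly tight for every $n$ when $\eps_0-\eps$ is large, and found the optimal constant of amplification by shuffling in the Gaussian regime. The exact value of $\delta_n^*(\eps)$ for finite $n$ remains open outside the range of Theorem~\ref{thm:lower}(2). So does its exponential rate when both $\eps$ and $\eps_0$ are fixed. In that regime $\delta$ is exponentially small in $n$, and a short prefix fails to hide the displaced user too often for our argument to apply.

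\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:variance}}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
We have $\E U=\E V=1$. By local privacy, $(U,V)$ lies in the hexagon
\[
\{(u,v):\ 1/\lambda\le u,v\le\lambda,\ \ u\le\lambda v,\ \ v\le\lambda u\}.
\]
Define two affine functions
\[
\ell_2(u,v)=\frac{u+v-1}{\lambda},\qquad\ell_3(u,v)=\frac{\lambda(u+v)-2}{(\lambda-1)(\lambda+2)}.
\]
The following table covers all vertices of the hexagon, up to exchanging $u$ and $v$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
(u,v)&(\lambda,1)&(1,1/\lambda)&(1/\lambda,1/\lambda)&(\lambda,\lambda)\\ \hline
(u-v)^2/(\lambda-1)^2&1&1/\lambda^2&0&0\\
\ell_2&1&1/\lambda^2&(2-\lambda)/\lambda^2&(2\lambda-1)/\lambda\\
\ell_3&1&1/(\lambda+2)&0&2(\lambda+1)/(\lambda+2)
\end{array}
\]
At every vertex, $(u-v)^2/(\lambda-1)^2$ is at most $\ell_2$ when $\lambda\le2$, and at most $\ell_3$ when $\lambda\ge2$. By convexity these inequalities hold on the whole hexagon. Taking expectations bounds $\E(U-V)^2/(\lambda-1)^2$ by $\ell_2(1,1)=1/\lambda$ in the first case and by $\ell_3(1,1)=2/(\lambda+2)$ in the second. Hence $\E(U-V)^2\le\chi$.

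In the binary example $V=1$, while $U$ equals $\lambda$ with probability $1/(\lambda+1)$ and $1/\lambda$ otherwise. So $\E(U-V)^2=(\lambda-1)^2/\lambda$. In the ternary example $|U-V|$ equals $\lambda-1$ with probability $2/(\lambda+2)$ and $0$ otherwise. This proves the claims of equality.

Finally, $G=(U-V)-(t-1)(V-1)$ is centered. Applying the first part to the inputs $(x',z,z)$ gives $\|V-1\|_2\le\sqrt\chi$, and the triangle inequality gives the estimate of $\|G\|_2$. Lemma~\ref{lem:single}(1) with $w=\mu_z(Y)$ shows that $-t(\lambda-1)\le G\le\lambda-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prefix}}

We sample the permutation in three steps.
\begin{enumerate}
\item Choose a uniform ordered list $(i_1,\dots,i_N)$ of distinct users from $\{1,\dots,n-1\}$. Let $S$ be the set of the $m-1$ users in $\{1,\dots,n-1\}$ who are not listed.
\item Independently, let $J=0$ with probability $m/n$, and $J=j$ with probability $1/n$ for each $1\le j\le N$. Give round $m+j$ to the target if $J=j$, and to user $i_j$ otherwise.
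\item Put the remaining users in the first $m$ rounds, in uniform order. These are the users in $S$, together with the target if $J=0$, or with $i_J$ if $J\ge1$.
\end{enumerate}
The position of the target is uniform, and the procedure is invariant under relabelling the other users. Hence the permutation is uniform. By joint convexity it suffices to bound the divergence for a fixed list. We fix one, write $P,P'$ for the conditional distributions, and set $z_j=x_{i_j}$.

For an input $z$, let $\rho_z$ be the distribution of the first $m$ messages when those rounds receive the inputs of $S$ and the input $z$, in uniform order. These rounds form a protocol with $m$ users. So for all $z,z'$,
\begin{equation}\label{eq:rho}
\rho_z\le\lambda\rho_{z'},\qquad\D_{e^\eta}(\rho_z\|\rho_{z'})\le\delta_m^*(\eta).
\end{equation}
Given a prefix $u=(y_1,\dots,y_m)$, let $Q_u$ be the distribution of $y=(y_{m+1},\dots,y_n)$ when round $m+j$ receives $z_j$ for every $j$. Put
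\[
U_j=\frac{\mu_{m+j,x}(y_{m+j})}{\mu_{m+j,z_j}(y_{m+j})},\qquad V_j=\frac{\mu_{m+j,x'}(y_{m+j})}{\mu_{m+j,z_j}(y_{m+j})},\qquad G_j=U_j-tV_j+t-1.
\]
For a fixed transcript, giving round $m+j$ to the target changes exactly one factor in the product defining $Q_u(y)$. Summing over $J$ therefore gives
\begin{align*}
P(u,y)&=\frac{Q_u(y)}n\Bigl(m\rho_x(u)+\sum_{j=1}^N\rho_{z_j}(u)U_j\Bigr),\\
P'(u,y)&=\frac{Q_u(y)}n\Bigl(m\rho_{x'}(u)+\sum_{j=1}^N\rho_{z_j}(u)V_j\Bigr).
\end{align*}
The distributions $\rho_z$ have a common support, on which we define $w_z=\rho_z(u)/\rho_x(u)$. Call $u$ \emph{good} if $1/r\le w_z\le r$ for every $z\in\{x',z_1,\dots,z_N\}$, and \emph{bad} otherwise.

Fix a good $u$ and let $X_j=w_{z_j}G_j$. Then
\begin{align*}
P(u,y)-tP'(u,y)&=\frac{\rho_x(u)Q_u(y)}n\Bigl(m(1-tw_{x'})+\sum_jX_j-(t-1)\sum_jw_{z_j}\Bigr)\\
&\le\frac{\rho_x(u)Q_u(y)}n\Bigl(\sum_jX_j-c\Bigr).
\end{align*}
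The weights depend only on $u$. Under $Q_u$ and given the past, $y_{m+j}$ has distribution $\mu_{m+j,z_j}$. By Lemma~\ref{lem:variance}, the $X_j$ are therefore martingale differences with $|X_j|\le rt(\lambda-1)$ and conditional variances at most $r^2t^2\chi$. Taking positive parts and summing over $y$ and over good $u$ gives at most the first term in the lemma.

The bad prefixes contribute at most $P(u\text{ is bad})$. Under $P$ the distribution of $u$ is a mixture of the $\rho_z$, so this is at most $\lambda\rho_x(u\text{ is bad})$. For $F=\{w_z<1/r\}$, \eqref{eq:rho} gives
\[
\rho_x(F)\le e^\eta\rho_z(F)+\delta_m^*(\eta)\le e^{-\eta}\rho_x(F)+\delta_m^*(\eta),
\]
so $\rho_x(F)\le\delta_m^*(\eta)/(1-e^{-\eta})$. For $F'=\{w_z>r\}$, exchanging $x$ and $z$ gives the same bound on $\rho_z(F')$, and $\rho_x(F')\le\rho_z(F')$. A union bound over at most $N+1\le n$ values of $z$ gives the second term. \qed

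\subsection{Proofs from Section~\ref{sec:optimal}}

The properties of $\psi$ give the following criterion. A sequence $d$ equals $\psi(s+o(1+s))$ if and only if
\begin{itemize}
\item $d\to\psi(s_\infty)$ along every subsequence on which $s\to s_\infty<\infty$, and
\item $s^{-2}\log d\to-1/2$ along every subsequence on which $s\to\infty$.
\end{itemize}
The inequality $d\le\psi(s+o(1+s))$ corresponds in the same way to bounds on the upper limits. In particular, these estimates remain valid if we multiply $d$ by $1+o(1)$, or add to it a term $e^{-R}$ with $R/(1+s)^2\to\infty$.

We also use two classical results.
\begin{itemize}
\item \emph{The martingale central limit theorem} \cite[Corollary 3.1]{HH}. If each row of a martingale difference array has conditional variances summing to $1$, and its entries are bounded by a constant tending to $0$, then the row sums converge in distribution to $Z$.
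\item \emph{Kolmogorov's converse exponential inequality} \cite[Lemma 8.1]{LT}. For every $\zeta>0$ there are $a_0,\beta>0$ with the following property. If $T$ has variance $1$ and is a sum of independent centered variables bounded in absolute value by $b$, then $\mathbb P[T>a]\ge e^{-(1+\zeta)a^2/2}$ whenever $a\ge a_0$ and $ab\le\beta$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For each $n$, take any sequence allowed in the definition of $H$. It suffices to prove the upper bound for every such choice. Let
\[
T=\frac{\sum_jX_j}{\sqrt{Nv}},\qquad\bar c=\frac c{\sqrt{Nv}}=s+o(1+s),\qquad\bar b=\frac b{\sqrt{Nv}}.
\]
Since $\chi\ge(\lambda-1)^2/\lambda$, we have $\bar b=O(\sqrt{\lambda/n})$, so $(1+s)\bar b\to0$. Also
\[
\frac1n\E\Bigl[\sum_jX_j-c\Bigr]_+=(1+o(1))\,\sigma\,\E[T-\bar c]_+.
\]

Suppose that $s\to s_\infty<\infty$. Let $v_j\le v$ be the conditional variance of $X_j$, and add to $X_j$ the quantity $\sqrt{v-v_j}$ times an independent uniform sign. By Jensen's inequality over the signs, this does not decrease $\E[T-\bar c]_+$. The new normalized increments are bounded by $\bar b+N^{-1/2}$, and their conditional variances sum to $1$. Their sum thus converges in distribution to $Z$. It has second moment $1$, so by uniform integrability the expectation converges to $\psi(s_\infty)$. In the i.i.d.\ case nothing was added, and this is the limit of $\E[T-\bar c]_+$ itself.

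Suppose that $s\to\infty$. The inequality $e^u\le1+u+u^2e^{|u|}/2$, applied conditionally to each increment, gives $\E e^{\bar cT}\le\exp(\bar c^2e^{\bar c\bar b}/2)$. Hence
\[
\E[T-\bar c]_+\le\frac{\E e^{\bar c(T-\bar c)}}{e\bar c}\le e^{-(1+o(1))s^2/2}.
\]
In the i.i.d.\ case, Kolmogorov's inequality gives the matching bound
\[
\E[T-\bar c]_+\ge\mathbb P[T>\bar c+1]\ge e^{-(1+o(1))s^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\eps=s\sigma$ and $\xi=(1+s)\sqrt{\lambda/n}$, so that $n^{-1/2}\le\xi\to0$. Since $\chi\le2(\lambda-1)^2/\lambda$, we have $\eps\le\sqrt2\,\xi(1-1/\lambda)$. It follows that $\eps<\eps_0$ for large $n$, that $t\to1$, and that $\tau=\tanh(\eps/2)/\tanh(\eps_0/2)\to0$. Moreover,
\[
n(t-1)=(1+o(1))\,s\sqrt{n\chi}.
\]

For the two examples, Lemma~\ref{lem:variance} gives $|G|\le t(\lambda-1)$ and $\E G^2\sim\chi$. This remains true when $x$ and $x'$ are exchanged. Identity \eqref{eq:homog} and Lemma~\ref{lem:gauss} prove the claims about the examples, and with them the lower bound on $\delta_n^*$.

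For the upper bound we may pass to a subsequence on which $\lambda$ converges in $[1,\infty]$. Suppose first that the limit is $1$ or $\infty$. The centered variable $L^\star+t-1$ is bounded in absolute value by $t(\lambda-1)$. With $h=(\lambda-1)(t+1)/2$, its variance is at most
\[
\E(L^\star)^2=\frac{2h^2(1+\tau^2)}{\lambda+1}\sim\frac{2(\lambda-1)^2}{\lambda+1}=\chi\cdot\frac{\min\{2\lambda,\lambda+2\}}{\lambda+1}\sim\chi.
\]
The upper bound then follows from Theorem~\ref{thm:clone}, formula \eqref{eq:Delta} and Lemma~\ref{lem:gauss}.

Now suppose that the limit lies in $(1,\infty)$, and let implied constants depend on it. Apply Lemma~\ref{lem:prefix} with
\[
m=\lceil\xi n\rceil,\qquad\eta=\xi^{1/4}.
\]
Then $N\sim n$, $r\to1$, and
\[
m(1-1/r)\le2m\eta=O(\xi^{5/4}n)=o\bigl((1+s)\sqrt{n\chi}\bigr).
\]
Hence $c=\sqrt{n\chi}\,(s+o(1+s))$, and Lemma~\ref{lem:gauss} bounds the first term in Lemma~\ref{lem:prefix} by $\sigma\psi(s+o(1+s))$.

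For the second term, apply \eqref{eq:closed} with $(m,\eta)$ in place of $(n,\eps)$. The corresponding $\tau$ is $\Theta(\eta)$, so this term is at most
\[
\sigma\cdot n^{O(1)}\exp\bigl(-\Omega(m\eta^2)\bigr)\le\sigma\cdot n^{O(1)}\exp\bigl(-\Omega(\xi^{3/2}n)\bigr).
\]
The polynomial factor is absorbed because $\xi^{3/2}n\ge n^{1/4}$. Finally, $\xi^{3/2}n/(1+s)^2=\lambda\xi^{-1/2}\to\infty$, so the term is negligible by the criterion above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
Let $s_0=\psi^{-1}(\delta/\sigma)$. Since $\psi(0)>1/3$, the value $s_0$ is bounded below by a positive constant, and $(1+s_0)^2=O(\log(\sigma/\delta))$. For fixed $\zeta\in(0,1)$ and large $n$, Theorem~\ref{thm:sharp} gives
\[
\delta_n^*((1+\zeta)s_0\sigma)<\delta<\delta_n^*((1-\zeta)s_0\sigma).
\]
The first claim follows because $\delta_n^*$ is non-increasing. The second follows from $\log\psi(s)\sim-s^2/2$.
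\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
Taylor's formula with integral remainder for $u\mapsto u^\alpha$ at $u=1$ gives
\[
\E_{P'}(P/P')^\alpha-1=\alpha(\alpha-1)\int_0^{\eps_0}\Bigl(e^{(\alpha-1)\eps}\,\D_{e^\eps}(P\|P')+e^{-\alpha\eps}\,\D_{e^\eps}(P'\|P)\Bigr)d\eps.
\]
Bound both divergences by $\delta_n^*(\eps)$ and substitute $\eps=s\sigma$. By Theorem~\ref{thm:sharp}, $\delta_n^*(s\sigma)/\sigma\to\psi(s)$ for each fixed $s$. For $s\le1$ this ratio is at most $\delta_n^*(0)/\sigma=O(1)$. For $1\le s\le\eps_0/\sigma$ it is $O(e^{-\Omega(s^2)})$ by \eqref{eq:closed}, since $\tau=\Theta(\eps)$ on $(0,\eps_0]$.

We have $\int_0^\infty\psi(s)\,ds=1/4$, so dominated convergence bounds the right side by $(1+o(1))\alpha(\alpha-1)\sigma^2/2$. For the appropriate example in Theorem~\ref{thm:sharp}, both divergences divided by $\sigma$ also converge to $\psi(s)$, so this value is attained asymptotically. Taking logarithms and dividing by $\alpha-1$ completes the proof.
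\end{proof}

\end{document}
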